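\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Vs}{V_{\mathrm{sch}}}
\newcommand{\Vl}{V_{\mathrm{lin}}}
\newcommand{\ent}{\mathsf{h}}

\title{Linear Superposition versus Max-Min Fair Sensor Scheduling: Harmonic and Entropy Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much bandwidth a max-min fair sensor schedule loses by making the sensors transmit separately. There are $n$ independent linear Gaussian processes. The alternative to scheduling is any causal linear scheme that delivers on average $R$ real numbers per slot, without noise or power limit. We show that every such scheme is matched, for all sensors at once, by a schedule whose total average rate is at most an explicit number $\beta(n,R)$, where $\beta(n,1)=1+\frac12+\dots+\frac1n$. For every integer $R\le n$ the bound is exact: with any smaller rate, the fair error of scheduling can be worse by an arbitrary factor, even for scalar processes. We then relate the loss to instability. If all system matrices have spectral norm at most one, the rate $2R$ suffices. For integer $R$ and scalar processes of total topological entropy at most $\ent\ge R$, the worst-case rate is $R\ln(\ent/R)+O(R)$, and it remains so when all poles are arbitrarily close to one.
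\end{abstract}

\section{Introduction}
When many sensors report to one remote estimator over a wireless link, the link cannot carry every estimate in every slot. Sensor scheduling decides who reports when. For one sensor under a rate constraint, randomized threshold policies are optimal~\cite{chakravorty}. For several sensors, a common objective is the sum of the estimation errors~\cite{han2017}.

Wu, Ren, Hong and Shi~\cite{wu} replaced the sum by the largest error. They attached to each sensor its optimal error $J_i(r_i)$ at transmission rate $r_i$, and divided a total rate so as to minimize $\max_iJ_i(r_i)$. Zhong et al.~\cite{zhong} later interpolated between the two objectives. In both works, whatever one sensor gains is paid for by the others, because each transmission serves a single process.

In this work, we examine that premise. A wireless channel adds the signals that are sent at the same time, so one received number can depend on all processes. The processes are independent, so there is no correlation to exploit, and one might expect a sum to be of little use. We ask for the exact rate of exchange: \emph{how many scheduled transmissions does it take to serve every sensor as well as superposition does?}

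Superposition has been studied for other purposes. Leong et al.~\cite{leong} compared multi-access and orthogonal forwarding when many sensors observe one process, and Tang et al.~\cite{tang} combined scheduling with over-the-air aggregation. The closest work is that of Han et al.~\cite{han2024}, who ask when linear codes keep the error of an unstable vector source finite over noisy power-limited channels. In our model any positive rate keeps all errors finite, and the issue is their size. We know of no earlier bound on the scheduling rate needed to match all linear schemes.

Several of our tools have precedents. Users of one channel are separated by distinct modes in the feedback codes of Kramer~\cite{kramer} and Elia~\cite{elia}. Serving item $i$ at rate $1/i$ is the source of the harmonic number in broadcasting~\cite{juhn}. Two of our converse proofs adapt the second-moment argument for age of information~\cite{kadota} and the volume argument behind the data-rate theorem~\cite{nair}.

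Our results are the following.
\begin{enumerate}
\item For arbitrary system matrices, a linear scheme that delivers $R$ real numbers per slot is matched by a schedule of total rate $\beta(n,R)$ (\textbf{Theorem~\ref{thm:harmonic}}). For integer $R\le n$, this number equals $\sum_{i=1}^n1/\lceil i/R\rceil$ and cannot be lowered (\textbf{Theorem~\ref{thm:tight}}).
\item If every system matrix has spectral norm at most one, total rate $2R$ suffices, whatever the number and dimensions of the processes (\textbf{Theorem~\ref{thm:stable}}).
\item For scalar processes with topological entropy $\ent$, total rate $R(\ln^+(\ent/R)+20)$ suffices (\textbf{Theorem~\ref{thm:entropy}}). For integer $R$, the rate $R(\ln(\ent/R)-5)$ can be insufficient, even when all poles are arbitrarily close to one (\textbf{Theorem~\ref{thm:slow}}).
\end{enumerate}

Section II formulates the comparison and proves the harmonic bound. Section III studies the role of instability. Section IV works out two examples, and Section V concludes.

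\emph{Notations}: We write $x_+=\max\{x,0\}$ and $\ln^+x=(\ln x)_+$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\succeq$ is the semidefinite order. The symbol $z$ is the unit delay. A polynomial in $z$ acts on sequences that vanish at times $k\le0$.

\section{The Bandwidth Comparison Problem}

\subsection{Problem Setup}
For $i=1,\dots,n$, process $i$ and its measurement obey
\begin{align*}
x_i(k+1)&=A_ix_i(k)+w_i(k),\\
y_i(k)&=C_ix_i(k)+v_i(k).
\end{align*}
All noises and initial states are independent, zero-mean and Gaussian. The noise covariances are $Q_i\succeq0$ and $\Sigma_i\succ0$. As in~\cite{wu}, $(A_i,C_i)$ is observable, $(A_i,\sqrt{Q_i})$ is controllable, and each sensor runs a Kalman filter in steady state, with error covariance $\overline P_i$. Accordingly, $x_i(0)$ has covariance $\overline P_i$ and measurements start at $k=1$. The local estimate satisfies
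\begin{equation}\label{eq:local}
\hat x_i(k)=A_i\hat x_i(k-1)+B_i\eta_i(k),\qquad\hat x_i(0)=0,
\end{equation}
where the normalized innovations $\eta_i(k)$ are independent standard Gaussian vectors and
$B_iB_i^\top=A_i\overline P_iA_i^\top+Q_i-\overline P_i$. Put
\[
\delta_i(m)=\|A_i^{m-1}B_i\|_F^2,\qquad m\ge1 .
\]

\emph{Scheduling.} A transmission delivers the whole vector $\hat x_i(k)$. If the last one took place $\tau$ slots ago, the remote mean-square error is $\Tr\overline P_i+\sum_{m\le\tau}\delta_i(m)$. Each transmission makes $\tau<m$ in at most $m$ slots. At rate $r$, we thus have $\tau\ge m$ in at least a fraction $(1-mr)_+$ of the slots. The randomized threshold policy of~\cite{wu}, whose gaps are the integers adjacent to $1/r$, attains this fraction for every $m$. Its average error is therefore $J_i(r)=\Tr\overline P_i+D_i(r)$, where
\begin{equation}\label{eq:D}
D_i(r)=\sum_{m\ge1}\delta_i(m)(1-mr)_+,\qquad0\le r\le1 .
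\end{equation}
The max-min fair error of~\cite{wu} is
\[
\Vs(R)=\min\Big\{\max_iJ_i(r_i):\ \bm r\in[0,1]^n,\ \sum_ir_i\le R\Big\}.
\]

\emph{Superposition.} In a \emph{linear scheme with budget $R$}, the estimator receives $\ell(k)$ real numbers in slot $k$, and
\[
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\ell(k)\le R .
\]
Each number is a linear combination of the measurements of all sensors up to time $k$. The coefficients are deterministic but otherwise arbitrary, and they may vary with time. Each sensor can compute its own summand, so a channel that adds its inputs realizes any such scheme.

Let $d_i(k)$ be the minimum mean-square error of estimating $\hat x_i(k)$ from the numbers received up to slot $k$, and let
\[
d_i=\limsup_{T\to\infty}\frac1T\sum_{k=1}^Td_i(k).
\]
The local error $x_i(k)-\hat x_i(k)$ is independent of all measurements up to time $k$. Hence the average remote error is $\Tr\overline P_i+d_i$. Let $\Vl(R)$ be the infimum of $\max_i(\Tr\overline P_i+d_i)$ over linear schemes with budget $R$.

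\begin{problem}
How large must $R'$ be to guarantee $\Vs(R')\le\Vl(R)$?
\end{problem}

We bound a stronger quantity. Given a linear scheme, define the \emph{matching rate} of sensor $i$ by
\[
\rho_i=\min\{r\in[0,1]:D_i(r)\le d_i\}.
\]
The minimum exists because $D_i$ is nonincreasing, right-continuous as a map into $[0,\infty]$, and zero at $r=1$. The schedule with rates $\rho_i$ is at least as good as the scheme for every sensor. In particular, if $\sum_i\rho_i\le R'$ for all schemes with budget $R$, then $\Vs(R')\le\Vl(R)$.

\begin{remark}
For scalar processes, a transmission and a received number are the same unit of bandwidth. For vector processes, a transmission carries several numbers, and $R$ counts numbers. Some restriction such as linearity is necessary, since interleaving digits would pack all estimates into one real number.
\end{remark}

\subsection{The Harmonic Bound}
The first lemma shows that the error of a linear scheme is bounded below by an expression like~\eqref{eq:D}. The number $u_i(m)$ plays the part of the probability that the age $\tau$ is less than $m$.

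\begin{lemma}\label{lem:profile}
For every linear scheme with budget $R$, there are numbers $u_i(m)\in[0,1]$, nondecreasing in $m$, such that
\[
\sum_{i=1}^nu_i(m)\le mR,\qquad d_i\ge\sum_{m\ge1}\delta_i(m)\big(1-u_i(m)\big).
\]
\end{lemma}
\begin{IEEEproof}
Stack the innovations at time $t$ into a vector $\eta(t)$, and write $\eta_i(t)=E_i\eta(t)$. Every received number is a linear function of the innovations up to its slot. Take the coefficient vectors of $\eta(t)$ in the numbers received in slots $t,\dots,t+m-1$, and let $\Pi(t,m)$ be the orthogonal projector onto their span. Define
\[
u_i(t,m)=\|E_i\Pi(t,m)E_i^\top\|_2\in[0,1].
\]
The span grows with $m$, so $u_i(t,m)$ is nondecreasing in $m$. Moreover,
\begin{equation}\label{eq:count}
\sum_iu_i(t,m)\le\Tr\Pi(t,m)\le\sum_{k=t}^{t+m-1}\ell(k).
\end{equation}

Fix $k=t+m-1$. The optimal estimate of $\hat x_i(k)$ is linear in the received numbers, and those received before slot $t$ do not involve $\eta(t)$. The coefficient of $\eta(t)$ in the estimation error is therefore $A_i^{m-1}B_iE_i-G$ for some matrix $G$ with $G\Pi(t,m)=G$. Its squared Frobenius norm is at least
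\[
\big\|A_i^{m-1}B_iE_i\big(I-\Pi(t,m)\big)\big\|_F^2\ge\delta_i(m)\big(1-u_i(t,m)\big).
\]
Innovations at different times are independent, so their contributions add. For any $M\le T$, this gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^Td_i(k)\ge\sum_{m=1}^M\delta_i(m)\sum_{t=1}^{T-m+1}\big(1-u_i(t,m)\big).
\end{equation}
By a diagonal argument, there is a sequence $T\to\infty$ along which $\frac1T\sum_{t\le T}u_i(t,m)$ converges for all $i$ and $m$. Call the limit $u_i(m)$. Averaging~\eqref{eq:count} gives the first inequality. Dividing~\eqref{eq:sum} by $T$, passing to the limit and letting $M\to\infty$ gives the second.
\end{IEEEproof}

Define
\[
\beta(n,R)=\sum_{m\ge1}\frac{\min\{n,mR\}}{m(m+1)}=\int_0^n\frac{\mathrm dx}{\lceil x/R\rceil}.
\]
The two forms agree because $\sum_{m\ge j}\frac1{m(m+1)}=\frac1j$. For $R\le n$ we have $\beta(n,R)\le R(1+\ln(n/R))$. For integer $R$ we have $\beta(n,R)=\sum_{i=1}^n1/\lceil i/R\rceil$.

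\begin{theorem}\label{thm:harmonic}
For every $R>0$ and every linear scheme with budget $R$,
\[
\sum_{i=1}^n\rho_i\le\beta(n,R)\qquad\text{and}\qquad\sum_{i=1}^n\rho_i^2\le2R .
\]
In particular, $\Vs(\beta(n,R))\le\Vl(R)$.
\end{theorem}
\begin{IEEEproof}
Let $r_i=\sup_mu_i(m)/m$. Then $(1-mr_i)_+\le1-u_i(m)$ for every $m$. Lemma~\ref{lem:profile} gives $D_i(r_i)\le d_i$, so $\rho_i\le r_i$. Since $u_i$ is nondecreasing and at most one,
\begin{align*}
r_i&\le\sum_{m\ge1}u_i(m)\Big(\frac1m-\frac1{m+1}\Big),\\
r_i^2&\le\sum_{m\ge1}u_i(m)\Big(\frac1{m^2}-\frac1{(m+1)^2}\Big).
\end{align*}
Sum over $i$ and use $\sum_iu_i(m)\le\min\{n,mR\}$. The first line gives $\beta(n,R)$. The second gives at most $R\sum_mm^{-2}<2R$.
\end{IEEEproof}

\subsection{Tightness of the Bound}
For $R=1$, the proof above suggests the extreme case: sensor $i$ is always tracked better than it would be with a delay of $i$ slots. We show that one number per slot can do this for all $i$ simultaneously.

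Our constructions prescribe scalar parameters $a_i=A_i\ge1$ and $B_i>0$ in~\eqref{eq:local}. Any such choice arises from the model with a common local error $\overline P_i=\bar p$, for all small $\bar p>0$. Indeed, take
\begin{equation}\label{eq:realize}
C_i=1,\quad Q_i=B_i^2-(a_i^2-1)\bar p,\quad\Sigma_i=\frac{\bar p(\bar p+B_i^2)}{B_i^2}.
\end{equation}
The prediction variance is then $\bar p+B_i^2$, and the filtering variance is $\bar p$.

The receiver separates the sensors by polynomial interpolation.

\begin{lemma}\label{lem:filter}
Let $\chi_1,\dots,\chi_L$ be real polynomials with simple roots, $\chi_j(0)=1$, and $|\chi_j|\ge\mu_j>0$ on the unit circle. Let $\chi_j(z)\zeta_j=\nu_j$, where the $\nu_j(k)$ are independent, with mean zero and variance at most $s_j^2$. Put $Y=\sum_j\zeta_j$. Suppose that a real polynomial $F$ equals $1$ at the roots of $\chi_i$, vanishes at the roots of every other $\chi_j$, and satisfies $|F|\le K$ on the unit circle, where $K\ge1$. Then, at every time,
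\[
\mathbb E\big(F(z)Y-\zeta_i\big)^2\le4K^2\sum_js_j^2/\mu_j^2 .
\]
\end{lemma}
\begin{IEEEproof}
We have
\[
F(z)Y-\zeta_i=\frac{F-1}{\chi_i}\,\nu_i+\sum_{j\ne i}\frac F{\chi_j}\,\nu_j .
\]
Each quotient is a polynomial, and the one acting on $\nu_j$ has modulus at most $2K/\mu_j$ on the unit circle. The claim follows from independence and Parseval's identity.
\end{IEEEproof}

\begin{theorem}\label{thm:tight}
Let $1\le R\le n$ be integers and let $\varepsilon>0$. There are $n$ scalar processes such that $\Vl(R)\le\varepsilon$, while
\[
\Vs(R')\ge1-\frac{R'}{\beta(n,R)}\qquad\text{for all }R'\ge0 .
\]
The linear scheme is time-invariant and uses exactly $R$ numbers in every slot.
\end{theorem}
\begin{IEEEproof}
First let $R=1$. For $\Lambda\ge2$, set
\[
a_i=\Lambda^{2^{n-i}},\qquad B_i=a_i^{1-i}.
\]
Then $\prod_{j>i}a_j=a_i/\Lambda$ and $\delta_i(i)=1$. In every slot, send $Y=\sum_j\zeta_j$ with $\zeta_j=a_j\hat x_j/B_j$. Lemma~\ref{lem:filter} applies with $\chi_j=1-a_jz$, $s_j=a_j$, $\mu_j=a_j/2$, and
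\[
F_i(z)=\prod_{j\ne i}\frac{1-a_jz}{1-a_j/a_i}.
\]
Any two poles differ by a factor of at least two, so $|1-a_j/a_i|\ge\frac12\max\{1,a_j/a_i\}$. On the unit circle,
\[
|F_i|\le\prod_{j\ne i}4\min\{a_i,a_j\}=4^{n-1}a_i^{\,i}/\Lambda=:K_i .
\]
Since $\hat x_i=a_i^{-i}\zeta_i$, we obtain
\[
d_i\le16nK_i^2a_i^{-2i}=n16^n/\Lambda^2 .
\]
Taking $\Lambda$ large and then $\bar p$ small gives $\Vl(1)\le\varepsilon$. On the other hand, the term $m=i$ of~\eqref{eq:D} gives $J_i(r)\ge1-ir$.

For general $R$, group the sensors by their index modulo $R$, and use the construction above in each group, with one number per group and slot. Sensor $i$ has position $\lceil i/R\rceil$ in its group, so $J_i(r)\ge1-\lceil i/R\rceil r$. If $\sum_ir_i\le R'$, then some $i$ satisfies $\lceil i/R\rceil r_i\le R'/\beta(n,R)$. This proves the lower bound.
\end{IEEEproof}

Thus, for integer $R\le n$, the worst-case answer to Problem~1 is exactly $\beta(n,R)$. For a fixed $R'<\beta(n,R)$, the ratio $\Vs(R')/\Vl(R)$ is unbounded.

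\begin{remark}
The filters $F_i$ have finite length. Additive channel noise of fixed variance can therefore be made negligible by scaling up the transmitted signals. As in the scheduling model, no power limit is imposed.
\end{remark}

\section{The Role of Instability}
The processes in Theorem~\ref{thm:tight} have very large poles. We now determine how much instability a large gain requires.

Fix a linear scheme and a subset of the sensors. Stack their local estimates, and let $A=\diag(A_i)$ and $B=\diag(B_i)$. Let $P(k)$ be the error covariance of the stacked vector given the numbers received up to slot $k$. Let $M(k)$ be its error covariance given those received up to slot $k-1$. Then $P(0)=0$, and Gaussian conditioning gives
\begin{equation}\label{eq:rec}
\begin{gathered}
M(k)=AP(k-1)A^\top+BB^\top,\\
M(k)-P(k)\succeq0,\quad\rank\big(M(k)-P(k)\big)\le\ell(k).
\end{gathered}
\end{equation}

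\subsection{Nonexpansive Processes}

\begin{theorem}\label{thm:stable}
Let $\mathcal S=\{i:\|A_i\|_2\le1\}$. Every linear scheme with budget $R$ satisfies
\[
\sum_{i\in\mathcal S}\frac{\rho_i}{2-\rho_i}\le R .
\]
In particular, if $\|A_i\|_2\le1$ for all $i$, then $\Vs(2R)\le\Vl(R)$.
\end{theorem}
\begin{IEEEproof}
Use~\eqref{eq:rec} for the sensors $i\in\mathcal S$ with $\rho_i>0$. Fix $r_i\in(0,\rho_i)$, so that $d_i<D_i(r_i)<\infty$. The proof has three steps.

\emph{Step 1: weights.} Let $\pi_{ij}=(1-jr_i)_+-(1-(j+1)r_i)_+$ for $j\ge0$. For each $i$, these numbers form a probability distribution. Define
\begin{align*}
W_i&=\sum_{j\ge0}\big(1-(j+1)r_i\big)_+(A_i^j)^\top A_i^j,\\
\Theta_i&=\sum_{j\ge0}\pi_{ij}(A_i^j)^\top A_i^j .
\end{align*}
Comparing coefficients, and using $\|A_i\|_2\le1$, we get
\begin{equation}\label{eq:weights}
\begin{gathered}
W_i-A_i^\top W_iA_i=I-\Theta_i\succeq0,\\
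W_i\preceq\frac{1-r_i}{r_i}\Theta_i,\qquad\Tr(W_iB_iB_i^\top)=D_i(r_i).
\end{gathered}
\end{equation}
Choose a sequence $T\to\infty$ along which the $i$-th diagonal block of $\frac1T\sum_{k=0}^{T-1}P(k)$ converges, for each $i$, to a matrix $\tilde P_i$. Then $\Tr\tilde P_i\le d_i$. Summing $M(k)\succeq P(k)$ over $k$ shows that
\[
G_i:=A_i\tilde P_iA_i^\top+B_iB_i^\top-\tilde P_i\succeq0 .
\]
By~\eqref{eq:weights}, the number $\gamma_i=\Tr(W_iG_i)$ satisfies
\begin{equation}\label{eq:gamma}
\gamma_i=D_i(r_i)-\Tr\tilde P_i+\Tr(\Theta_i\tilde P_i)>\Tr(\Theta_i\tilde P_i)\ge0 .
\end{equation}

\emph{Step 2: a potential.} Let $Z=\diag(\alpha_iW_i)$ with $\alpha_i>0$, and put
\[
\varphi(X)=2\Tr(ZX)-\Tr(ZXZX).
\]
Each eigenvalue $x$ of $Z^{1/2}XZ^{1/2}$ contributes $2x-x^2\le1$, so $\varphi(X)\le\rank X$. For $P,G\succeq0$,
\begin{equation}\label{eq:drop}
\varphi(P+G)-\varphi(P)=\varphi(G)-2\Tr(ZGZP)\le\rank G .
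\end{equation}
Let $f(P)=\varphi(APA^\top+BB^\top)-\varphi(P)$. From~\eqref{eq:rec} and~\eqref{eq:drop},
\begin{equation}\label{eq:tele}
\sum_{k=1}^Tf(P(k-1))\le\sum_{k=1}^T\ell(k)+\varphi(P(T)),
\end{equation}
and the last term is at most the dimension of $P$.

The quadratic part of $f$ is $\Tr(ZPZP)-\Tr(Z'PZ'P)$, where $Z'=A^\top ZA$ satisfies $0\preceq Z'\preceq Z$. This is nonnegative for symmetric $P$, so $f$ is convex. Also, $f$ is unchanged when $P$ is conjugated by a block matrix $\diag(\pm I)$. Averaging over these signs shows that deleting the off-diagonal blocks of $P$ does not increase $f$. Jensen's inequality and~\eqref{eq:tele} now give
\[
f\big(\diag(\tilde P_i)\big)\le R .
\]

\emph{Step 3: evaluation.} By the identity in~\eqref{eq:drop}, the contribution of block $i$ to the left side is
\[
2\alpha_i\gamma_i-\alpha_i^2\big[\Tr(W_iG_iW_iG_i)+2\Tr(W_iG_iW_i\tilde P_i)\big].
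\]
For positive semidefinite matrices, $\Tr(XX')\le\Tr X\Tr X'$. Together with~\eqref{eq:weights} and~\eqref{eq:gamma}, this bounds the bracket by
\[
\gamma_i^2+2\gamma_i\Tr(W_i\tilde P_i)\le\gamma_i^2\,\frac{2-r_i}{r_i}.
\]
With $\alpha_i=r_i/((2-r_i)\gamma_i)$, the contribution is at least $r_i/(2-r_i)$. Let $r_i\uparrow\rho_i$ to finish.
\end{IEEEproof}

\subsection{The Entropy Bound}
From now on the processes are scalar, with $A_i=a_i$. Their total topological entropy is
\[
\ent=\sum_{i=1}^n\ln^+|a_i| .
\]
A sensor with $\rho_i=0$ can be ignored. For any other sensor, $B_i\ne0$ and $d_i<\infty$. Rescaling a process does not change its matching rate, so in this subsection we assume $B_i^2=1$. For an unstable process, write
\[
\lambda_i=a_i^2>1,\qquad g_i=1+(\lambda_i-1)d_i .
\]

\begin{lemma}\label{lem:entropy}
Consider a linear scheme with budget $R$, and any set of unstable scalar processes with $B_i^2=1$ and $d_i<\infty$. For all $c>0$ and all $\alpha_i\ge\lambda_i-1$,
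\begin{gather}
\sum_i\ln\frac{g_i+c}{g_i+c/\lambda_i}\le R\ln(1+c),\label{eq:ent1}\\
\sum_i\Big[\frac1{1+\alpha_id_i}-\frac1{1+\alpha_i(d_i+g_i)}\Big]\le R .\label{eq:ent2}
\end{gather}
\end{lemma}

The proof is in the Appendix. Inequality~\eqref{eq:ent1} says, roughly, that the processes with $g_i$ well below $c$ have total entropy at most $\frac12R\ln c$.

\begin{theorem}\label{thm:entropy}
For scalar processes and any $R>0$, every linear scheme with budget $R$ satisfies
\[
\sum_{i=1}^n\rho_i\le R\big(\ln^+(\ent/R)+20\big).
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:stable}, the processes with $|a_i|\le1$ contribute at most $2R$. For the others, put $\theta_i=\ln\lambda_i$ and $\kappa_i=\ln g_i$. By~\eqref{eq:D},
\[
D_i(r)\le\sum_{1\le m<1/r}\lambda_i^{m-1}\le\frac{\lambda_i^{1/r}-1}{\lambda_i-1}.
\]
The right side equals $d_i$ when $1/r=\kappa_i/\theta_i$. Hence
\begin{equation}\label{eq:rho}
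\rho_i\kappa_i\le\theta_i .
\end{equation}
We treat two groups separately.

\emph{Group 1: $\kappa_i\le1$.} Concavity of the logarithm on $[1,e]$ gives $\kappa_i\ge(\lambda_i-1)d_i/(e-1)$. Since $\theta_i\le\lambda_i-1$, inequality~\eqref{eq:rho} yields $\rho_id_i\le e-1$. In~\eqref{eq:ent2}, take $\alpha_i=g_i/d_i\ge\lambda_i-1$. The $i$-th term becomes
\[
\frac{g_i^2}{(1+g_i)\big((1+g_i)d_i+g_i^2\big)}\ge\frac1{4d_i+1+e}\ge\frac{\rho_i}{5e-3}.
\]
If $d_i=0$, letting $\alpha_i\to\infty$ gives the same lower bound. This group therefore contributes less than $11R$.

\emph{Group 2: $\kappa_i>1$.} All sums below are over this group. From~\eqref{eq:rho} and $x-x^2/2\le\ln(1+x)$, together with the second bound of Theorem~\ref{thm:harmonic},
\begin{equation}\label{eq:g2}
\sum_i\rho_i\le R+\sum_i\int_{\kappa_i}^{\kappa_i+\theta_i}\frac{\mathrm ds}s .
\end{equation}
Let $\sigma(x)=1/(1+e^{-x})$, and define
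\[
\Phi(x)=\sum_i\int_{\kappa_i}^{\kappa_i+\theta_i}\sigma(x-s)\,\mathrm ds .
\]
This is the left side of~\eqref{eq:ent1} at $c=e^x$. Since also $\sum_i\theta_i\le2\ent$,
\[
\Phi(x)\le\min\{2\ent,\ R\ln(1+e^x)\}.
\]

Put $\omega(x)=1$ for $x\le1$ and $\omega(x)=x^{-2}$ for $x>1$. Its tail integral $\Omega(x)=\int_x^\infty\omega$ is convex and equals $1/x$ for $x\ge1$. Let $\xi$ be a random variable with distribution function $\sigma$, so that $\mathbb E\xi=0$. For $s\ge1$, Jensen's inequality gives
\[
\int_{\mathbb R}\omega(x)\sigma(x-s)\,\mathrm dx=\mathbb E\,\Omega(s+\xi)\ge\frac1s .
\]
The last sum in~\eqref{eq:g2} is thus at most $\int\omega\Phi$. Using $\ln(1+e^x)\le e^x$ for $x\le1$, and $\ln(1+e^x)\le x+1$ for $x>1$, we find
\begin{align*}
\int_{\mathbb R}\omega\Phi&\le eR+\int_1^\infty\frac{\min\{2\ent,Rx\}+R}{x^2}\,\mathrm dx\\
&\le R\big(e+2+\ln^+(2\ent/R)\big).
\end{align*}
The constants add up to $2+11+1+e+2+\ln2<20$.
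\end{IEEEproof}

\subsection{Processes with Poles Close to One}
The leading term of Theorem~\ref{thm:entropy} is exact, and no single process needs to be strongly unstable. The construction uses a large number of sensors on widely separated time scales.

\begin{theorem}\label{thm:slow}
Let $R\ge1$ be an integer, $\ent_0\ge e^5R$ and $\varepsilon>0$. There is a finite family of scalar processes with $1<a_i<1+\varepsilon$ and $\ent\le\ent_0$ such that
\[
\Vs(R')>\Vl(R)\quad\text{whenever }0\le R'\le R\big(\ln(\ent_0/R)-5\big).
\]
\end{theorem}
\begin{IEEEproof}
Let $L$ be the largest integer with $L(L+1)\ln2\le\ent_0/R$. Then $\ent_0/R<(L+10)^2$. We construct a family served by one number per slot, and take $R$ independent copies of it.

\emph{The processes.} There are $L$ classes. Class $j$ consists of $N_j$ identical processes with pole $b_j^{1/N_j}$, where $b_j=4^j$. The sizes are chosen in the order $N_L,N_{L-1},\dots,N_1$. We take $N_L$ so large that $b_L^{1/N_L}<1+\varepsilon$. Each further $N_j$ is a large multiple of $N_{j+1}$, at least $2N_{j+1}$, to be specified below. The poles then increase strictly with $j$ and lie in $(1,1+\varepsilon)$. The entropy of the family is $\sum_j\ln b_j=L(L+1)\ln2$. For now, scale the processes of class $j$ so that $\sum_{m\le N_j}\delta(m)=1$.

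\emph{The scheme.} Within each class, the sensors take turns cyclically. Let $\zeta_j(k)$ be the local estimate of the class-$j$ sensor whose turn is slot $k$, and send $Y=\sum_j\zeta_j$. Then
\[
\chi_j(z)\zeta_j=\nu_j,\qquad\chi_j=1-b_jz^{N_j},
\]
where $\nu_j(k)$ collects the innovations of that sensor since its previous turn. These variables are independent and have variance at most one. The roots of the $\chi_j$ are simple and lie on distinct circles inside the unit disc.

To extract $\zeta_j$, we use a product $F_j=F_j'F_j''$. The first factor removes the classes $l<j$:
\[
F_j'=\prod_{l<j}\frac{\chi_l}{1-b_lb_j^{-N_l/N_j}} .
\]
It equals one at the roots of $\chi_j$, because $z^{N_j}=1/b_j$ there. Each denominator is at least $3/4$, so the $l$-th factor has modulus at most $2b_l$ on the unit circle.

The second factor removes the classes $l>j$:
\[
F_j''=b_jz^{N_j}-\chi_j\psi_j .
\]
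Here $\psi_j$ is the Lagrange interpolant of $b_jz^{N_j}/\chi_j$ at the roots of $\prod_{l>j}\chi_l$, and $\psi_L=0$. It has real coefficients, since the data are symmetric under conjugation. The polynomial $F_j''$ vanishes at these nodes and equals one at the roots of $\chi_j$. The nodes lie in the open unit disc and do not depend on $N_j$, so the interpolated values tend to zero as $N_j\to\infty$. We choose $N_j$ so large that $|\psi_j|\le1/2$ on the unit circle. Then $|F_j''|\le2b_j$ there, and
\[
|F_j|\le\prod_{l\le j}2b_l=2^{j(j+2)}=:K_j .
\]

By Lemma~\ref{lem:filter}, $\zeta_j$ is estimated with mean-square error at most $4K_j^2\sum_l(4^l-1)^{-2}\le K_j^2/2$. Between two turns of a sensor, the receiver predicts from the last one. Every sensor in class $j$ therefore has
\[
d_i\le b_j^2K_j^2/2+1\le2^{2j^2+8j}=:e_j .
\]

\emph{The cost of scheduling.} Put $\tau_j=\lceil j/2\rceil+4$. In class $j$,
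\[
\sum_{m\le\tau_jN_j}\delta(m)\ge b_j^{2(\tau_j-1)}\ge16^je_j .
\]
By~\eqref{eq:D}, $D_i(r)\ge16^je_j(1-\tau_jN_jr)$. Thus $D_i(r)\le e_j$ requires $N_jr\ge(1-16^{-j})/\tau_j$.

Finally, divide the states in class $j$ by $\sqrt{e_j}$, and realize all processes by~\eqref{eq:realize} with a common $\bar p$. The $R$ copies then have $\Vl(R)\le\bar p+1$. A schedule with $\max_iJ_i(r_i)\le\bar p+1$ must give each copy a total rate of at least
\begin{align*}
\sum_{j=1}^L\frac{1-16^{-j}}{\tau_j}&\ge\sum_{j=1}^L\frac2{j+9}-\frac1{75}\\
&\ge2\ln\frac{L+10}{10}-\frac1{75}>\ln\frac{\ent_0}R-5 .
\end{align*}
This completes the proof.
\end{IEEEproof}

\section{Numerical Examples}
We give two exact examples with $n=2$ and $R=1$. Both sensors have the same local error $\bar p$, and we report errors in excess of $\bar p$. In both examples the channel carries
\[
Y(k)=\hat x_1(k)+(-1)^k\hat x_2(k),
\]
that is, the difference and the sum in alternation. The estimator uses $F(z)Y$ for the first summand and $Y-F(z)Y$ for the second, so the two errors are equal.

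First let $(a_1,a_2)=(4,2)$ and $(B_1^2,B_2^2)=(4,1)$. With $F=\frac23(1+2z)$, the error is $\frac19B_1^2+\frac49B_2^2=8/9$. For scheduling, $D_1(r)=4(1-r)$ on $[\frac12,1]$ and $D_2(r)=5-9r$ on $[\frac13,\frac12]$. The max-min fair rates are $(8/13,5/13)$, with error $20/13$. To reach $8/9$, a schedule needs the rates $(7/9,37/81)$, whose total is $100/81$. Theorem~\ref{thm:harmonic} says that no linear scheme can force this total above $3/2$.

Next let $a_1=a_2=1$ and $(B_1^2,B_2^2)=(2,1)$. With $F=\frac12(1+z)$, the error is $3/4$. The max-min fair rates are $(3/5,2/5)$, with error $4/5$. To reach $3/4$, a schedule needs the rates $(5/8,5/12)$, whose total is $25/24$. Hence $2R$ cannot be replaced by $R$ in Theorem~\ref{thm:stable}.

\section{Conclusion}
We measured the value of linear superposition in units of scheduled transmissions. One number per slot is worth at most $1+\frac12+\dots+\frac1n$ transmissions, and scalar processes come arbitrarily close to this value. It is worth at most two transmissions when the dynamics are nonexpansive. For scalar processes of large total entropy, its worst-case value is the logarithm of that entropy, up to an additive constant. Max-min fair scheduling is therefore within a constant factor in bandwidth of all linear schemes for scalar systems with bounded entropy per channel, and can be far from them otherwise.

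Three points remain open. Our upper bounds hold for all $R>0$, but we have proved tightness only for integer $R$. For stable matrices of spectral norm greater than one, we have only the harmonic bound, and we do not know whether a constant factor suffices. Finally, a power limit on a noisy channel would change both sides of the comparison.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:entropy}}
Use~\eqref{eq:rec} for the given set of processes. Now $A$ is diagonal and $BB^\top=I$. Let $Z=\diag(\alpha_i)$, and put
\[
X(k)=Z^{1/2}P(k)Z^{1/2},\qquad X'(k)=Z^{1/2}M(k)Z^{1/2}.
\]
Then $X'(k)=AX(k-1)A+Z$.

Let $\phi:[0,\infty)\to[0,\phi_\infty]$ be nondecreasing. The matrix $X'(k)-X(k)$ has rank at most $\ell(k)$. By Weyl's inequalities~\cite[Sec.~4.3]{horn}, the $(j+\ell(k))$-th largest eigenvalue of $X'(k)$ is at most the $j$-th largest eigenvalue of $X(k)$. Hence
\[
\Tr\phi(X'(k))-\Tr\phi(X(k))\le\ell(k)\phi_\infty .
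\]
Define $\Delta(X)=\Tr\phi(AXA+Z)-\Tr\phi(X)$. Summing over $k$, and using that $\Tr\phi$ is bounded, we obtain
\begin{equation}\label{eq:drift}
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\Delta(X(k))\le R\phi_\infty .
\end{equation}
Suppose that $\Delta(X)\ge\sum_if_i(X_{ii})$, where each $f_i$ is continuous, convex and nonincreasing. Then Jensen's inequality and~\eqref{eq:drift} give
\begin{equation}\label{eq:jensen}
\sum_if_i(\alpha_id_i)\le R\phi_\infty .
\end{equation}
We find such $f_i$ for two choices of $\phi$. Write $U=I+X$. We use the fact that $(N^{-q})_{ii}\ge N_{ii}^{-q}$ for $N\succ0$ and $q=1,2$, which follows from the spectral theorem and convexity.

\subsubsection*{Proof of~\eqref{eq:ent1}}
Take $\alpha_i=\lambda_i-1$ and
\[
\phi(x)=\ln\frac{(1+c)(1+x)}{1+c+x},\qquad\phi_\infty=\ln(1+c).
\]
Then $I+AXA+Z=AUA$. With the positive diagonal matrix $S=c(I-A^{-2})$,
\begin{align*}
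\Delta(X)&=\ln\det(U+cI)-\ln\det(U+cA^{-2})\\
&=\int_0^1\Tr\big[S(U+cA^{-2}+sS)^{-1}\big]\,\mathrm ds\\
&\ge\sum_i\ln\frac{U_{ii}+c}{U_{ii}+c/\lambda_i}.
\end{align*}
Each term is convex and decreasing in $U_{ii}$. Since $1+\alpha_id_i=g_i$, inequality~\eqref{eq:jensen} is~\eqref{eq:ent1}.

\subsubsection*{Proof of~\eqref{eq:ent2}}
Take $\phi(x)=x/(1+x)$, with $\phi_\infty=1$. The diagonal matrix $S=A^{-2}(I+Z)-I$ is nonnegative, because $\alpha_i\ge\lambda_i-1$. We have $I+AXA+Z=A(U+S)A$, and therefore
\begin{align*}
\Delta(X)&=\Tr U^{-1}-\Tr\big[A^{-2}(U+S)^{-1}\big]\\
&=\int_0^1\Tr\big[S(U+sS)^{-2}\big]\,\mathrm ds\\
&\quad+\Tr\big[(I-A^{-2})(U+S)^{-1}\big].
\end{align*}
Both terms can only decrease when $U$ is replaced by its diagonal, and they then become sums of convex nonincreasing functions of the $U_{ii}$. So~\eqref{eq:jensen} holds with
\[
f_i(x)=\frac1{1+x}-\frac1{1+\lambda_ix+\alpha_i}.
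\]
Since $\lambda_id_i+1=d_i+g_i$, this is~\eqref{eq:ent2}. \hfill$\blacksquare$

\begin{thebibliography}{13}

\bibitem{chakravorty}
J.~Chakravorty and A.~Mahajan, ``Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~3, 2017.

\bibitem{han2017}
D.~Han, J.~Wu, H.~Zhang, and L.~Shi, ``Optimal sensor scheduling for multiple linear dynamical systems,'' \emph{Automatica}, vol.~75, 2017.

\bibitem{wu}
S.~Wu, X.~Ren, Y.~Hong, and L.~Shi, ``Max-min fair sensor scheduling: Game-theoretic perspective and algorithmic solution,'' arXiv:1902.03594, 2019.

\bibitem{zhong}
Y.~Zhong, Y.~Wu, D.~E. Quevedo, and L.~Shi, ``Bandwidth-constrained sensor scheduling: A trade-off between fairness and efficiency,'' arXiv:2509.15820, 2025.

\bibitem{leong}
A.~S. Leong, S.~Dey, and J.~S. Evans, ``State estimation over wireless channels using multiple sensors: Asymptotic behaviour and optimal power allocation,'' arXiv:0803.3850, 2008.

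\bibitem{tang}
M.~Tang, P.~A. Stavrou, and M.~Kountouris, ``Multi-sensor scheduling for remote state estimation over wireless MIMO fading channels with semantic over-the-air aggregation,'' arXiv:2602.04971, 2026.

\bibitem{han2024}
B.~Han, V.~Kostina, B.~Hassibi, and O.~Sabag, ``Coded Kalman filtering over MIMO Gaussian channels with feedback,'' arXiv:2406.17196, 2024.

\bibitem{kramer}
G.~Kramer, ``Feedback strategies for white Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.

\bibitem{elia}
N.~Elia, ``When Bode meets Shannon: Control-oriented feedback communication schemes,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.

\bibitem{juhn}
L.-S. Juhn and L.-M. Tseng, ``Harmonic broadcasting for video-on-demand service,'' \emph{IEEE Trans. Broadcast.}, vol.~43, no.~3, 1997.

\bibitem{kadota}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.

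\bibitem{nair}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.

\bibitem{horn}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

\end{thebibliography}
\end{document}
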